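# A Knapsack Analysis of Local Search for Metric Facility Location Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Korupolu, Plaxton, and Rajaraman showed that local search gives constant-factor approximations for metric facility location and, with a constant-factor blowup in $k$, for metric $k$-median. Their results hold both without capacities and with a uniform capacity and splittable demands. We give one short proof that covers all four problems. It rests on a single inequality for any group of facilities that fits within one unit of full capacity, and on the fact that a fractional knapsack has an optimal solution with at most one fractional item. We recover the original bounds for the uncapacitated problems and improve on the original bounds for the capacitated ones. For capacitated facility location, for example, we obtain $5+\varepsilon$ in place of $8+\varepsilon$.

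## 1 Introduction

Imagine a parcel carrier reviewing its depots. Each depot costs money to run, each can handle the same number of parcels, and each parcel must travel from a depot to its recipient. The carrier makes only small changes: it opens one depot, closes one, or relocates one. If no such change saves much, how far from optimal can its network be? What if the number of depots is fixed and only travel counts?

The first question concerns the *facility location problem*, and the second the *$k$-median problem*. The carrier's method is the local search heuristic of Kuehn and Hamburger [10]. Throughout the paper, distances are metric and all facilities have the same capacity, which may be infinite. Except in Section 7, a demand may be split among several facilities. For $k$-median, an $(a,b)$-*approximation* opens at most $bk$ facilities and costs at most $a$ times the optimum for $k$ facilities.

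The main result of Korupolu, Plaxton, and Rajaraman [9] is that a solution whose cost exceeds a certain multiple of the optimum has a substantially cheaper neighbor. They prove it in four versions (Theorems 5.1, 6.1, 8.1, and 9.1 of their report), which give the bounds listed in Table 1. The later analyses most relevant here are the following: (i) without capacities, Arya et al. [3] obtained the factor $3+\varepsilon$ for facility location, and $5+\varepsilon$ for $k$-median with single swaps and no extra facilities; (ii) Gupta and Tangwongsan [7] simplified those two proofs; (iii) for capacitated facility location, Chudak and Williamson [4] simplified the proof in [9] and obtained $6+\varepsilon$; (iv) for the same problem, Aggarwal et al. [1] showed by a finer analysis that local optima are within a factor of 3, which is tight.

| *Problem* | *Bound in* [9] | *This paper* |
|---|---|---|
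| uncapacitated facility location | $5+\varepsilon$ | $5+\varepsilon$ |
| capacitated facility location | $8+\varepsilon$ | $5+\varepsilon$ |
| uncapacitated $k$-median | $(1+\varepsilon,\,3+5/\varepsilon)$ | $(1+\varepsilon,\,3+5/\varepsilon)$ |
| | $(1+5/\varepsilon,\,3+\varepsilon)$ | $(1+5/\varepsilon,\,3+\varepsilon)$ |
| capacitated $k$-median | $(1+\varepsilon,\,5+5/\varepsilon)$ | $(1+\varepsilon,\,4+5/\varepsilon)$ |
| | $(1+5/\varepsilon,\,5+\varepsilon)$ | $(1+5/\varepsilon,\,4+\varepsilon)$ |

Table 1: Bounds for local search with metric distances, uniform capacities, and splittable demands.

The hard step is to bound the cost of closing facilities in the presence of capacities. For this step, the original proof sets up an auxiliary allocation problem, rounds it by the theorem of Shmoys and Tardos [12], and sorts the open facilities into five classes. The simplest earlier proof known to us is that of Chudak and Williamson (see also the account in [8, Section 2.1]). It separates heavy facilities from light ones, builds a different transshipment problem and fractional solution for each class, and appeals to integrality. Both proofs choose among light facilities using a distance corrected by the unit cost of freeing half of a facility's capacity.

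Our proof needs no heavy and light classes, no corrected distance, and no auxiliary allocation or transshipment problem. We prove one inequality, Claim 5.5, for every group of facilities whose loads, after some rerouting, fit into a single new facility. The inequality bounds the optimum of a knapsack problem. The fractional optimum is at most twice as large, and summing over the new facilities finishes the step. We state the result for arbitrary weights. Opening costs as weights give the facility location theorem, and equal weights give the $k$-median theorem, so the latter needs no rerouting argument of its own.

Several ingredients are borrowed. Path decomposition and Lemma 5.3 come from [9]. So does the device of swapping out one facility of a group and making room at it for the others. The term "transfer path" and the averaging coefficients $x_{uv}/\lambda_u$ are from [4]. Pál, Tardos, and Wexler [11] use a knapsack problem inside a stronger local move, which opens one facility and closes many. The structure of fractional knapsack solutions goes back to Dantzig [6]. Our contribution is Claim 5.5 and the derivation of all four theorems from it.

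The saving lies in the capacitated problems and in having one proof instead of four. Taken alone, the uncapacitated theorems already have short proofs; here they are the case of infinite capacity. We do not reprove the factor 3 of [1, 3], and other algorithms for capacitated $k$-median open fewer facilities than local search does here (see, e.g., [5]).

Sections 2 and 3 define the problems and the heuristic. Section 4 describes two ways of modifying an assignment. Sections 5 and 6 treat facility location and $k$-median, respectively. Section 7 records the consequences for unsplittable demands.

## 2 Facility Location Problems

An instance has clients $N=\{1,\dots,n\}$ with demands $d_j\ge0$, facilities $F\subseteq N$, and a capacity $M\in(0,\infty]$. The distances $c_{ij}$ are nonnegative and symmetric and obey the triangle inequality. We set

$$\kappa=1\ \text{ if } M=\infty \text{ (the uncapacitated case)},\qquad \kappa=2\ \text{ otherwise}.$$

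An *assignment* is a function $\sigma:N\times F\to\mathbf R_{\ge0}$ with $\sum_i\sigma(j,i)=d_j$ for all $j$. Its cost is $\sum_{j,i}\sigma(j,i)c_{ij}$, and the *load* of facility $i$ is $\sum_j\sigma(j,i)$. It is an assignment *for* $S\subseteq F$ if all loads are at most $M$ and all loads outside $S$ are zero. The *shipping cost* $C_s(S)$ is the least cost of an assignment for $S$, or $\infty$ if there is none. We call $S$ *feasible* if $C_s(S)<\infty$. Since the capacity is uniform, any set at least as large as a feasible set is feasible.

In the *facility location problem*, each facility has an opening cost $f_i\ge0$. We minimize $C(S)=C_s(S)+C_f(S)$, where $C_f(S)=\sum_{i\in S}f_i$. In the *$k$-median problem*, we minimize $C(S)=C_s(S)$ subject to $|S|\le k$, for a given integer $1\le k\le n$. We assume that the instance has a feasible solution, and we write $S^*$ for an optimal one.

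## 3 The Local Search Heuristic

For facility location, $T$ is a *neighbor* of $S$ if $|S-T|\le1$ and $|T-S|\le1$. The search starts from any feasible set. For $k$-median, a neighbor must satisfy $|S-T|=|T-S|=1$. The search starts from any set of $\lfloor(\kappa+\alpha)k\rfloor$ facilities, where $\alpha>0$ is a parameter. (If $F$ is smaller than this, we return $F$.) A step moves to a cheapest neighbor, provided that this lowers the cost. It can be carried out by solving $O(n^2)$ transportation problems.

Theorems 5.1 and 6.1 show that, while the cost exceeds the target multiple of $C(S^*)$, each step multiplies it by at most $1-1/p(n)$ for a polynomial $p$. For rational input, every positive cost of a feasible set lies between $2^{-L}$ and $2^L$, where $L$ is polynomial in the input size. Hence the target is met within $O(p(n)L)$ steps, after which we stop.

## 4 Preliminaries

Let $S$ be feasible. Let $\sigma$ and $\sigma^*$ be cheapest assignments for $S$ and $S^*$, with loads $D_i$ and $D_i^*$. Put

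$$A=S-S^*,\qquad B=S^*-S.$$

Form a network with a node for each client and a separate node for each facility. Send $\sigma(j,i)$ units from facility $i$ to client $j$, and $\sigma^*(j,i)$ units from $j$ to $i$, each at unit cost $c_{ij}$. Flow is conserved at the clients, and the net outflow of facility $i$ is $D_i-D_i^*$.

Every nonnegative flow is a sum of flows on directed cycles and directed paths, where each path leads from a node of positive net outflow to a node of negative net outflow [2, Chapter 3]. (Strip off cycles while any remain, and then maximal paths, each with its bottleneck value.) Fix such a decomposition and call its members *pieces*. The paths that have $i$ as an endpoint either all start there or all end there, and their total value is $|D_i-D^*_i|$. Every path ends in $S^*$.

For a piece $P$, let $a(P)$ be the cost of its flow on arcs entering clients, and let $b(P)$ be the cost of its flow on arcs leaving clients. Then

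$$\sum_P a(P)=C_s(S),\qquad \sum_P b(P)=C_s(S^*).\tag{1}$$

We modify $\sigma$ in two ways.

**Pushing a piece.** Each client on $P$ shifts an amount of demand equal to the value of $P$ from the facility before it to the facility after it. The cost changes by $b(P)-a(P)$, and loads change only at the endpoints of $P$. We may push any set of pieces at once, each scaled by a factor in $[0,1]$. Indeed, at most $\sigma(j,i)$ is withdrawn from each pair $(j,i)$, and the load of $i$ stays between $D_i$ and $D_i^*$, hence at most $M$.

**Moving load.** Reassigning $z$ units of load directly from facility $u$ to facility $v$ raises the cost by at most $zc_{uv}$, by the triangle inequality. Here the capacity of $v$ must be checked.

## 5 Facility Location

The following theorem contains Theorems 6.1 and 9.1 of [9].

**Theorem 5.1** *For any $M\in(0,\infty]$, every feasible set $S$ has a neighbor $T$ such that*

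$$C(S)-C(T)\ge\frac{C(S)-5C(S^*)}{3n}.$$

*In particular, if $\varepsilon>0$ and $C(S)>(5+\varepsilon)C(S^*)$, then $C(S)-C(T)\ge C(S)/p(n)$ with $p(n)=3(1+5/\varepsilon)n$.*

**Corollary 5.2** *For each fixed $\varepsilon>0$, local search is a polynomial-time $(5+\varepsilon)$-approximation algorithm for metric facility location, either uncapacitated or with a uniform capacity and splittable demands.* ∎

The proof uses two lemmas. Both concern only shipping costs and hold for any two feasible sets $S$ and $S^*$, so they also serve in Section 6.

**Lemma 5.3 (Adding a Facility)** $\displaystyle\sum_{v\in B}\bigl(C_s(S)-C_s(S+v)\bigr)\ge C_s(S)-C_s(S^*)$.

**Proof:** For $v\in B$, pushing the paths that end at $v$ gives an assignment for $S+v$. So the sum of $a(P)-b(P)$ over these paths is at most $C_s(S)-C_s(S+v)$. Pushing the cycles and the paths that end outside $B$ gives an assignment for $S$. Since $\sigma$ is cheapest, the sum over these pieces is at most $0$. Add these inequalities and apply (1). ∎

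For numbers $w_i$ indexed by facilities, we write $w(X)=\sum_{i\in X}w_i$.

**Lemma 5.4 (Dropping/Swapping Facilities)** *Let $w$ be real weights on $A\cup B$, nonnegative on $B$, such that*

$$w_u\le C_s(S-u)-C_s(S)\qquad\text{for all } u\in A,\tag{2}$$

$$w_u\le w_v+\max\{0,\ C_s(S-u+v)-C_s(S)\}\qquad\text{for all } u\in A,\ v\in B.\tag{3}$$

*Then $w(A)\le\kappa\,w(B)+2C_s(S)+2C_s(S^*)$.*

We first need some notation. For $u\in A$ and $v\in B$, let $x_{uv}$ be the total value of the paths from $u$ to $v$, and let $\lambda_u=\sum_{v\in B}x_{uv}$. Thus $\lambda_u\le D_u\le M$ and $\sum_{u\in A}x_{uv}\le D_v^*\le M$. The other paths that start at $u$ end in $S\cap S^*$. They are the *transfer paths* of $u$, and $q_u$ denotes the sum of $a(P)+b(P)$ over them. A path from $u$ to $v$ costs at least $c_{uv}$ per unit, so (1) gives

$$\sum_{u\in A}q_u+\sum_{u\in A}\sum_{v\in B}x_{uv}c_{uv}\le C_s(S)+C_s(S^*).\tag{4}$$

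To *unload* $u$ is to push its transfer paths. This costs at most $q_u$, lowers the load of $u$ from $D_u$ to $\lambda_u$, and changes no other load outside $S\cap S^*$.

We regard each $v\in B$ as a knapsack of capacity $M$. The items are the facilities in $A'=\{u\in A:\lambda_u>0\}$. Item $u$ has size $\lambda_u$ and (possibly negative) profit

$$\pi_{uv}=w_u-2q_u-2\lambda_uc_{uv}.$$

**Claim 5.5** *If $v\in B$, $G\subseteq A'$, and $\lambda(G)\le M$, then $\sum_{u\in G}\pi_{uv}\le w_v$.*

**Proof:** Since $w_v\ge0$, we may assume that $G$ is nonempty. Let $t$ be a member of $G$ nearest to $v$. Unloading $t$ and moving its remaining $\lambda_t$ units to $v$ gives an assignment for $S-t+v$. By (3),

$$w_t\le w_v+q_t+\lambda_tc_{tv}.\tag{5}$$

Now let $u\in G-t$, and put $\theta_u=\lambda_u/\lambda(G-t)$. Start again from $\sigma$. Unload $u$, push the transfer paths of $t$ scaled by $\theta_u$, and move the remaining $\lambda_u$ units of $u$ to $t$. The load of $t$ becomes

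$$(1-\theta_u)D_t+\theta_u\lambda_t+\lambda_u=(1-\theta_u)D_t+\theta_u\lambda(G)\le M,$$

so we have an assignment for $S-u$. As $c_{ut}\le c_{uv}+c_{tv}\le2c_{uv}$, condition (2) gives

$$w_u\le q_u+\theta_uq_t+2\lambda_uc_{uv}.\tag{6}$$

The $\theta_u$ sum to at most $1$. Adding (5) and all the inequalities (6) therefore gives $w(G)\le w_v+2\sum_{u\in G}(q_u+\lambda_uc_{uv})$. ∎

**Proof of Lemma 5.4:** Fix $v\in B$, and maximize $\sum_u\pi_{uv}y_u$ over all $y\in[0,1]^{A'}$ with $\sum_u\lambda_uy_u\le M$. There is only one constraint besides the bounds on the coordinates. So an optimal vertex has at most one fractional coordinate, and it has none if $M=\infty$. The items with $y_u=1$ fit in the knapsack together, and the fractional item fits by itself. By Claim 5.5 and $w_v\ge0$, the maximum is at most $\kappa w_v$. The point $y_u=x_{uv}/\lambda_u$ satisfies the constraints, so

$$\sum_{u\in A'}\frac{x_{uv}}{\lambda_u}\,\pi_{uv}\le\kappa w_v.$$

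Summing over $v\in B$ and using $\sum_vx_{uv}=\lambda_u$, we get

$$\sum_{u\in A'}(w_u-2q_u)-2\sum_{u\in A'}\sum_{v\in B}x_{uv}c_{uv}\le\kappa\,w(B).$$

Unloading a facility $u\in A-A'$ empties it, so $w_u\le q_u\le2q_u$ by (2). We may therefore replace $A'$ by $A$ in the last display. The lemma now follows from (4). ∎

**Proof of Theorem 5.1:** Let $T$ be a cheapest neighbor of $S$, and let $\delta=C(S)-C(T)$. Since $S$ is its own neighbor, $\delta\ge0$. No addition saves more than $\delta$, so $C_s(S)-C_s(S+v)\le f_v+\delta$ for all $v\in B$. By Lemma 5.3,

$$C_s(S)\le C_s(S^*)+C_f(B)+\delta|B|.\tag{7}$$

No drop or swap saves more than $\delta$, so the weights $w_u=f_u-\delta$ on $A$ and $w_v=f_v$ on $B$ satisfy (2) and (3). Therefore

$$\begin{aligned}
C(S)&=C_f(S\cap S^*)+C_f(A)+C_s(S)\\
&\le C_f(S\cap S^*)+2C_f(B)+3C_s(S)+2C_s(S^*)+\delta|A|\\
&\le C_f(S\cap S^*)+5C_f(B)+5C_s(S^*)+\delta(|A|+3|B|)\\
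&\le5C(S^*)+3n\delta.
\end{aligned}$$

(The second line is Lemma 5.4 with $\kappa\le2$, and the third is (7).) This is the first assertion. For the second, note that $C(S)>(5+\varepsilon)C(S^*)$ implies $C(S)-5C(S^*)>C(S)/(1+5/\varepsilon)$. ∎

## 6 $k$-Median

In this section $C=C_s$. As in [9], let $\alpha$, $\beta$, and $p(n)$ be positive and satisfy

$$(1+\beta)\left(1-\frac2\alpha-\frac{k}{p(n)}\right)\ge1+\frac2\alpha.\tag{8}$$

The next theorem contains Theorems 5.1 and 8.1 of [9], which assume $|S|=(1+\alpha)k$ without capacities and $|S|=(3+\alpha)k$ with them.

**Theorem 6.1 (Swapping Facilities)** *If $S\subseteq F$ satisfies $|S|\ge\lfloor(\kappa+\alpha)k\rfloor$ and $C(S)>(1+\beta)C(S^*)$, then $C(S)-C(S+v-u)\ge C(S)/p(n)$ for some $u\in S$ and $v\in F-S$.*

Lemma 5.3 supplies the facility to add. Lemma 5.4, with equal weights, supplies the facility to drop.

**Lemma 6.2 (Dropping a Facility)** *If $|S|>\kappa k$, then some $u\in S$ satisfies*

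$$C(S-u)-C(S)\le\frac{2\,(C(S)+C(S^*))}{|S|-\kappa k}.$$

**Proof:** Every set $S-u$ has at least $k$ members and is thus feasible. So $\Delta=\min_{u\in S}(C(S-u)-C(S))$ is finite and nonnegative. The constant weights $w_i=\Delta$ satisfy (2) and (3), and Lemma 5.4 gives $\Delta\,(|A|-\kappa|B|)\le2(C(S)+C(S^*))$. Finally, $|A|-\kappa|B|\ge|S|-\kappa|S^*|\ge|S|-\kappa k$. ∎

**Proof of Theorem 6.1:** Since $|B|\le k$, Lemma 5.3 gives $v\in B$ with $C(S)-C(S+v)\ge(C(S)-C(S^*))/k>0$. The set $S+v$ has more than $(\kappa+\alpha)k$ members and costs less than $S$. Applying Lemma 6.2 to it, we obtain $u\in S+v$ with

$$\begin{aligned}
C(S)-C(S+v-u)&\ge\frac{C(S)-C(S^*)}{k}-\frac{2\,(C(S)+C(S^*))}{\alpha k}\\
&\ge\frac{C(S)}{k}\left(1-\frac2\alpha-\frac{1+2/\alpha}{1+\beta}\right)\\
&\ge\frac{C(S)}{p(n)}.
\end{aligned}$$

(The second line uses $C(S^*)<C(S)/(1+\beta)$, and the third uses (8).) The saving is positive, so $u\ne v$. ∎

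**Corollary 6.3** *For each fixed $\varepsilon>0$, local search finds a $(1+\varepsilon,\ \kappa+2+5/\varepsilon)$-approximation and a $(1+5/\varepsilon,\ \kappa+2+\varepsilon)$-approximation in polynomial time.*

**Proof:** If $(\alpha-2)\beta=5$, then (8) holds for every $p(n)\ge\alpha(1+\beta)k$. Take $(\alpha,\beta)=(2+5/\varepsilon,\ \varepsilon)$ and $(\alpha,\beta)=(2+\varepsilon,\ 5/\varepsilon)$, respectively. ∎

The greedy postprocessing of [9] reduces the number of facilities further.

**Corollary 6.4** *For $0<\varepsilon\le1$, local search followed by greedy dropping finds a $(140/\varepsilon^2,\ \kappa+\varepsilon)$-approximation in polynomial time.*

**Proof:** Local search with $(\alpha,\beta)=(3,5)$ gives $|S|\le(\kappa+3)k$ and $C(S)+C(S^*)\le7C(S^*)$. While $|S|>(\kappa+\varepsilon)k$, drop the facility whose removal costs least. By Lemma 6.2, a drop at size $\kappa k+r$ multiplies $C(S)+C(S^*)$ by at most $(r+2)/r$. With $r_0=\lfloor\varepsilon k\rfloor+1$, the total factor is at most

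$$\prod_{r=r_0}^{3k}\frac{r+2}{r}=\frac{(3k+1)(3k+2)}{r_0(r_0+1)}\le\frac{20}{\varepsilon^2}.\qquad∎$$

## 7 Capacitated Problems with Unsplittable Demands

The reduction used in [9] for unsplittable demands applies unchanged. It relies on the following theorem of Shmoys and Tardos [12], which plays no part in the proofs above. An assignment for $S$ can be converted in polynomial time, at no extra cost, into one that serves each client from a single facility of $S$ and has all loads at most $M+\max_jd_j$.

In a feasible unsplittable instance we have $\max_jd_j\le M$, and allowing demands to split cannot raise the optimum. Hence the bounds of Corollaries 5.2, 6.3, and 6.4 hold for unsplittable demands if loads up to $2M$ are permitted. In [9], doubling a capacity also doubles the opening cost. Under that convention our facility location bound is $10+\varepsilon$, in place of $16+\varepsilon$.
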